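\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\Large Nonlinear continuous integral-derivative observer of arbitrary order\\[2pt]
for signals with a bounded integral}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} In this paper, a continuous time-invariant observer is constructed for any number of integrals and derivatives of a noisy signal. It uses a bound on the highest integral and a bound on the first derivative that is not estimated, but no information about the noise. Error bounds are proved along individual noise paths, with constants independent of time. With correct initial integrals and no noise, the integrals are exact, and after a finite time the remaining errors are controlled by a free small parameter. Neither bounded noise nor white noise with an unknown constant bias causes drift. Below an explicit noise level, after a transient and for a small enough parameter, every error is within a constant factor of the least worst-case error of any causal estimator, even one that knows the type and level of the noise. The factor depends only on the orders. The observer of Wang and Shirinzadeh covers four choices of the orders, and an example shows that its error need not tend to zero uniformly in time.

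\bigskip

\textbf{1. Introduction}

Many sensors measure a quantity in the middle of a chain of integrators. An accelerometer on a ship or on a vibrating structure delivers a signal $a(t)$, while the controller needs the velocity, the displacement and sometimes the jerk. In general there are $n$ quantities $a_i=a_1^{(i-1)}$, $i=1,\dots,n$, and only $a=a_p$ is measured, where $2\le p\le n$. Noise spoils the two tasks in opposite ways. Differentiation amplifies its fast part. Integration accumulates its slow part, so that a bias $\delta$ becomes a displacement error $\delta t^2/2$. Prior information is needed to remove this drift, and a natural piece of information is that the motion stays in a bounded region.

For derivatives, the attainable accuracy is well understood. Levant's differentiator \cite{Lev03} has the optimal order of error under bounded noise of unknown level, and its filtering version \cite{LL} also tolerates noise with a small integral. Seeber and Haimovich \cite{SH23,SH26} obtained the least worst-case error among exact differentiators, recently for every order. For white noise of known intensity, Chow, Khasminskii and Liptser \cite{CKL} gave a recursive filter with the minimax rate. These works do not estimate integrals.

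For integrals, the usual remedies are high-pass filters with a tuned cutoff \cite{God}, Kalman filters that treat the mean displacement as a measurement \cite{Sha}, and adaptive input estimation \cite{SB}. They rely on a spectral model or a known mean, or are supported by numerical examples.

Wang and Shirinzadeh \cite{WS} proposed one continuous observer for both tasks. For signals with bounded integrals and derivatives, their Theorem 1 asserts that, at all times after a short transient, each error is bounded by a positive power of a perturbation parameter $\varepsilon$. Their Hurwitz condition can hold for all small $\varepsilon$ only if $(n,p)$ is $(2,2)$, $(3,2)$, $(3,3)$ or $(4,3)$. A related multiple integrator appears in \cite{WS14}. The later linear observer of Wang and Cai \cite{WC} has the same four cases for $p\ge2$, and its convergence theorem gives no rate. Moreover, the bound in \cite{WS} fails if its constant is meant to be independent of $\varepsilon$ (see Remark 1).

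In this paper, an observer with $n+5$ states and a locally Lipschitz right-hand side is given for all $2\le p\le n$. Its parameters are bounds $H$ on $|a_1|$ and $L$ on $|a_1^{(n)}|$, and a number $\varepsilon>0$. Suppose that the initial integrals are known and that the noise is bounded by an unknown $\delta$. Then the error in $a_i$, $i<p$, is at all times at most a constant multiple of
\[
\min\bigl\{\delta t^{p-i},\ H^{(p-i)/(p-1)}\delta^{(i-1)/(p-1)}\bigr\}.
\]
After a finite time, the error in $a_i$, $i\ge p$, is at most a constant multiple of $L(\varepsilon+(\delta/L)^{1/(n-p+1)})^{n+1-i}$. These bounds follow from an estimate valid along each noise path (Theorem 1). Without retuning, the same observer satisfies moment bounds under biased white or coloured noise, from any initial state (Theorem 2). Below an explicit noise level, and apart from a transient and the term $\varepsilon$, no causal estimator improves these worst-case bounds by more than a constant factor (Theorem 3). The noise-free accuracy sought in \cite{WS} follows for all orders, even when the signal bounds are unknown (Corollary 1).

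Several ingredients are borrowed. The derivative block is the filtering differentiator of \cite{LL} with a boundary layer, and its accuracy under bounded noise is essentially known. The integral block uses a dead zone as in \cite{CTZ}, a barrier as in funnel control \cite{IRS}, and the binomial gains and quadratic form of \cite{GHO}. Its gain is scaled dynamically as in \cite{Pra}, and may rise or fall as in \cite{SP}. The exponents for a known noise level are those of classical interpolation and nonparametric estimation, and choosing a window from the data is the principle of Lepski's method \cite{Lep,GN}. The new element is a three-state law for the gain. With it, the integral block is as accurate, up to a constant, as the best past time window allows, although no history is stored (Lemma 1). To our knowledge, no earlier finite-dimensional multiple integrator is both exact without noise and order-optimal, uniformly in time, under noise of unknown level.

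The rest of the paper is arranged as follows. Section 2 collects assumptions and known facts. Section 3 contains the observer and the main theorem. Section 4 treats stochastic noise and lower bounds. Section 5 works out two examples, and Section 6 concludes.

\bigskip

\textbf{2. Preliminaries and background}

Throughout, $m=p-1\ge1$ and $r=n-p+1\ge1$. We write $v_+=\max\{v,0\}$ and $\lfloor v\rceil^\alpha=|v|^\alpha\sign v$. The symbol $\mathbf 1_{S}$ is $1$ if $S$ holds and $0$ otherwise.

\emph{Assumption 1:} The function $a_1\in C^{n-1}[0,\infty)$ satisfies $|a_1|\le H$, and $a_n=a_1^{(n-1)}$ is Lipschitz with constant $L$, where $H,L>0$.

If $a_i(0)=0$ for $i<p$, then $a_1,\dots,a_{p-1}$ are the multiple integrals of $a=a_p$ from time $0$, as in \cite{WS}.

\emph{Assumption 2:} The measurement is $y=a+d$, where $d$ is the distributional derivative of a locally H\"older continuous function.

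This includes all locally bounded measurable noises and almost every path of white noise. Integrals of $d$ are increments of its primitive, and equations containing $y$ are understood in integral form.

\emph{Definition 1:} For $t,\tau>0$ and $b\in\mathbb R$, the accumulated noise about the bias $b$ is
\[
\Omega_{t,b}(\tau)=\sup_{(t-\tau)_+\le s\le t}\Bigl|\int_s^t(d-b)\Bigr| .
\]

For $\xi=(\xi_0,\dots,\xi_r)$, put $[\xi]=\max_{0\le j\le r}|\xi_j|^{1/(r+1-j)}$.

\emph{Theorem A \cite{Lev03,Lev05,CM}:} For each $r\ge1$ there are $\lambda_0,\dots,\lambda_r>0$ and $\Gamma\ge1$ such that every absolutely continuous solution of
\begin{equation}\label{lev}
\dot\xi_j=\xi_{j+1}-\lambda_j\lfloor\xi_0\rceil^{\frac{r-j}{r+1}}\quad(0\le j<r),\qquad
\dot\xi_r\in-\lambda_r\operatorname{Sign}\xi_0+[-1,1]
\end{equation}
with $[\xi(0)]\le1$ vanishes for all $t\ge\Gamma$. Here $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}0=[-1,1]$.

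These gains are fixed once for each $r$. Unless stated otherwise, the positive constants $c,C,c_0,C_0,\dots$ depend only on $n$ and $p$.

\emph{Proposition B \cite[Section 5.1]{Sze}:} The Laguerre polynomials $P_k(v)=\sum_{j=0}^k\binom kj(-v)^j/j!$ are orthonormal for $\langle P,Q\rangle=\int_0^\infty P(v)Q(v)e^{-v}dv$. They satisfy $P_k(0)=1$, $P_k'=-\sum_{j<k}P_j$ and $vP_k'=k(P_k-P_{k-1})$.

\bigskip

\textbf{3. Nonlinear integral-derivative observer of arbitrary order}

The observer consists of two blocks. The integral block is
\begin{align}
\dot x_i&=x_{i+1}+\mathbf 1_{i=m}\,y-\binom m{i-1}\ell^{\,i-1}u,\qquad i=1,\dots,p,\label{ox}\\
\dot\theta&=\frac{|u|}{(10m)^3H},\qquad
\dot T_j=1-\dot\theta\,\chi_j(\theta)\sqrt{T_j}\,(1+T_j),\qquad j=1,2,\label{oT}
\end{align}
where $x_{p+1}=0$, $u=H\varphi(x_1/H)$, $\ell=16m/(T_1+T_2)$, and
\[
\varphi(v)=(|v|-2)_+\exp\Bigl(\frac1{3-|v|}\Bigr)\sign v,\qquad
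\chi_j(\theta)=3\bigl(2(-1)^j\cos\theta-1\bigr)_+ .
\]
Its state space is given by $|x_1|<3H$ and $T_1,T_2>0$. The correction $u$ vanishes while $|x_1|\le2H$. The phase $\theta$ counts how much correction has been used, and it resets the two timers in turn. Hence the gain $\ell$ is large when corrections are frequent and small when they are rare. The state $-x_p$ estimates the sensor bias.

The derivative block is
\begin{equation}\label{oz}
\dot z_j=z_{j+1}-\mathbf 1_{j=0}\,y-\lambda_j\frac{z_0}{\zeta^{j+1}},\quad j=0,\dots,r,\qquad
\zeta=\max\bigl\{\varepsilon,(|z_0|/L)^{\frac1{r+1}}\bigr\},
\end{equation}
where $z_{r+1}=0$ and $\varepsilon>0$. The estimates are
\begin{equation}\label{out}
\hat a_i=x_i\ \ (i<p),\qquad \hat a_p=z_1+x_p,\qquad \hat a_i=z_{i-m}\ \ (i>p),
\end{equation}
and the errors are $e_i=\hat a_i-a_i$. For $b\in\mathbb R$, define
\[
\xi_0=\frac{z_0}L,\qquad \xi_j=\frac{z_j-a_{m+j}-\mathbf 1_{j=1}b}{L}\ \ (1\le j\le r),\qquad t_s(b)=2\Gamma[\xi(0)].
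\]

\emph{Theorem 1:} Let $2\le p\le n$ and $\varepsilon>0$, and let Assumptions 1 and 2 hold. From every point of its state space, observer \eqref{ox}--\eqref{out} has a unique solution on $[0,\infty)$. There are $c,C>0$, depending only on $n$ and $p$, such that the following hold for all $t>0$ and $b\in\mathbb R$.

(i) If $0<W\le t$ and $W^{m-1}\Omega_{t,b}(W)\le H$, then
\begin{equation}\label{pathI}
|e_i(t)|\le CHW^{1-i}\quad(i<p),\qquad |x_p(t)+b|\le CHW^{-m}.
\end{equation}

(ii) If $t\ge t_s(b)$, $w\ge\varepsilon$, and $\Omega_{t,b}(\tau)\le cL\tau^{r+1}$ for all $\tau\ge w$, then
\begin{equation}\label{pathD}
|e_i(t)|\le CLw^{n+1-i}+\mathbf 1_{i=p}|x_p(t)+b|\qquad(i\ge p).
\end{equation}

(iii) If $x_i(0)=a_i(0)$ for $i<p$, $x_p(0)=0$, and $|d|\le\delta$, then
\begin{align}
|e_i(t)|&\le C\delta\min\bigl\{t,(H/\delta)^{1/m}\bigr\}^{p-i},&& i<p,\label{bI}\\
|e_i(t)|&\le CL\bigl(\varepsilon+(\delta/L)^{1/r}\bigr)^{n+1-i},&& i\ge p,\quad t\ge t_s(0).\label{bD}
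\end{align}
For $\delta=0$, the right-hand side of \eqref{bI} is zero.

\emph{Proof:} The derivative block is globally Lipschitz in its state, so its solution is unique and global. For the integral block we use Lemma 1, which is stated and proved independently below. It gives global existence and uniqueness. It also compares $x$ with any function $g$ that satisfies $g^{(m)}=y-b$ and $|g|\le2H$ on a time window.

\emph{1) Statement (i).} Let $D^{(m)}=d-b$ with $D(t)=\dots=D^{(m-1)}(t)=0$. On $[t-W,t]$ we have $|D^{(m-1)}|\le\Omega_{t,b}(W)$, and hence $|D|\le W^{m-1}\Omega_{t,b}(W)\le H$. Thus $g=a_1+D$ satisfies $g^{(m)}=y-b$ and $|g|\le2H$ on this window. Since $g^{(i-1)}(t)=a_i(t)$ for $i<p$, Lemma 1 gives \eqref{pathI}.

\emph{2) One contraction step for the derivative block.} With $\xi_{r+1}=-\dot a_n/L\in[-1,1]$, the error system is
\begin{equation}\label{xi}
\dot\xi_j=\xi_{j+1}-\lambda_j\xi_0\zeta^{-j-1}-\mathbf 1_{j=0}(d-b)/L,\qquad j=0,\dots,r.
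\end{equation}
We claim that there are $c_0\in(0,1)$ and $C_0$ with the following property. Suppose that
\begin{equation}\label{hyp}
R\ge\frac{\varepsilon}{c_0},\quad [\xi(s)]\le R,\quad s\le s'\le s+2\Gamma R,\quad
\sup_{s\le\tau\le s'}\Bigl|\int_s^\tau(d-b)\Bigr|\le c_0LR^{r+1}.
\end{equation}
Then $[\xi(s')]\le C_0R$, and moreover $[\xi(s')]\le R/2$ if $s'=s+\Gamma R$.

Divide time and $\varepsilon$ by $R$, and $\xi_j$ by $R^{r+1-j}$. This preserves the form of \eqref{xi}, so we may take $s=0$ and $R=1$. Then $\varepsilon\le c_0$, and $N(\tau)=L^{-1}\int_0^\tau(d-b)$ satisfies $|N|\le c_0$. Also
\[
|\xi_0|\zeta^{-j-1}\le|\xi_0|^{\frac{r-j}{r+1}}\le1+|\xi_0|.
\]
By Gronwall's inequality, $(\xi_0+N,\xi_1,\dots,\xi_r)$ is bounded and Lipschitz on $[0,s']$, uniformly in $c_0<1$. This gives $C_0$.

Suppose that the second conclusion fails along a sequence $c_0\to0$. A subsequence of the solutions converges uniformly on $[0,\Gamma]$ to a Lipschitz function $\xi$ with $[\xi(0)]\le1$ and $[\xi(\Gamma)]\ge1/2$. For $j<r$, the term $\xi_0\zeta^{-j-1}$ differs from $\lfloor\xi_0\rceil^{(r-j)/(r+1)}$ by at most $\varepsilon^{r-j}$. So the limit satisfies the first $r$ equations of \eqref{lev}. Its last component has Lipschitz constant $\lambda_r+1$. On a compact interval where its first component does not vanish, the terms $\xi_0\zeta^{-r-1}$ of the sequence eventually equal the sign of that component. So the limit also satisfies the inclusion in \eqref{lev}. This contradicts Theorem A and proves the claim.

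\emph{3) Statement (ii).} Put $c=c_0/(2(2\Gamma)^{r+1})$ and $R_*=w/c_0$. If $R\ge R_*$, then $R\ge\varepsilon/c_0$ and $2\Gamma R\ge w$. On each subinterval of $[(t-2\Gamma R)_+,t]$, the integral of $d-b$ therefore has modulus at most
\[
2\Omega_{t,b}(2\Gamma R)\le c_0LR^{r+1}.
\]
Let $R_k=2^{-k}t/(2\Gamma)$ and $s_k=t-2\Gamma R_k$, so that $s_0=0$ and $s_{k+1}=s_k+\Gamma R_k$. The condition $t\ge t_s(b)$ says that $[\xi(s_0)]\le R_0$. By the claim, $[\xi(s_k)]\le R_k$ implies $[\xi(s_{k+1})]\le R_{k+1}$ as long as $R_k\ge R_*$. At the first $k\ge0$ with $R_k<R_*$, condition \eqref{hyp} holds with $R=R_*$, $s=s_k$ and $s'=t$. Hence $[\xi(t)]\le C_0w/c_0$. Since $e_p=L\xi_1+(x_p+b)$ and $e_i=L\xi_{i-m}$ for $i>p$, we obtain \eqref{pathD}.

\emph{4) Statement (iii).} Let $W=(H/\delta)^{1/m}$, with $W=\infty$ if $\delta=0$. For $t\le W$, let $x_i$ be $a_i$ plus the $(p-i)$-fold integral of $d$ from $0$, for $i<p$, and let $x_p=0$. Then $|x_1|\le H+\delta t^m\le2H$, so $u=0$. By uniqueness, this is the solution of \eqref{ox}, and $|e_i|\le\delta t^{p-i}$. For $t>W$, statement (i) applies with $b=0$, because $\Omega_{t,0}(\tau)\le\delta\tau$. As $HW^{1-i}=\delta W^{p-i}$, this proves \eqref{bI}. In both cases $|x_p|\le C\delta$. Statement (ii) with $b=0$ and $w=\varepsilon+(\delta/(cL))^{1/r}$ now gives \eqref{bD}, after enlarging $C$. $\blacksquare$

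\bigskip

It remains to establish the property of the integral block used above. The constant in the next lemma does not depend on the state at the start of the window, however large the earlier noise has been.

\emph{Lemma 1:} Let $y$ be the distributional derivative of a locally H\"older function on $[0,\infty)$. Then \eqref{ox}--\eqref{oT} has a unique solution on $[0,\infty)$ from every point of its state space. Let $0<W\le t$ and $b\in\mathbb R$, and let $g\in C^{m-1}[t-W,t]$ satisfy $g^{(m)}=y-b$ and $|g|\le2H$. Put $\eta_i=x_i-g^{(i-1)}$ for $i<p$, and $\eta_p=x_p+b$. Then
\begin{equation}\label{win}
|\eta_i(t)|\le CHW^{1-i},\qquad i=1,\dots,p,
\end{equation}
where $C$ depends only on $m$.

\emph{Proof:} Replacing $x_m$ by $x_m-\int_0^ty$ gives a system that is continuous in time and locally Lipschitz in the state. So there is a unique maximal solution. Parts 1)--4) prove \eqref{win} within its interval of existence, and part 5) shows that this interval is $[0,\infty)$.

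Dividing $x,y,u,g,b$ by $H$, we may assume $H=1$. In parts 1)--4) we also shift the window to $[0,W]$. There, with $\eta_{p+1}=0$,
\begin{equation}\label{eta}
\dot\eta_i=\eta_{i+1}-\binom m{i-1}\ell^{\,i-1}u,\qquad |\eta_1|\le5 .
\end{equation}
If $u\ne0$, then $|x_1|>2\ge|g|$, so $\eta_1$ is nonzero and has the sign of $u$. Hence $\frac d{dt}|\eta_1|\le|\eta_2|-|u|$ almost everywhere. For every interval $J\subset[0,W]$ it follows that
\begin{equation}\label{push}
\int_J|u|\le5+\int_J|\eta_2| .
\end{equation}

\emph{1) The timers.} Put $T=T_1+T_2$. Clearly $\dot T\le2$. We show that, for $s<s'$,
\begin{align}
\theta(s')-\theta(s)\le1\quad&\Longrightarrow\quad T(s')>s'-s,\label{Tlow}\\
\theta(s')-\theta(s)\ge2\pi\quad&\Longrightarrow\quad T(s')\le2(s'-s).\label{Tup}
\end{align}
The supports of $\chi_1$ and $\chi_2$ are at distance $\pi/3>1$. Under the hypothesis of \eqref{Tlow}, one timer therefore runs at unit speed throughout $[s,s']$. It starts from a positive value, so \eqref{Tlow} follows.

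For \eqref{Tup}, the function $U(\tau)=T_j(\tau)-(\tau-s)$ is nonincreasing. If $U(s')>0$, then $0<U\le T_j$ on $[s,s']$, and
\[
\frac d{d\tau}\,2\arctan\sqrt U=\frac{\dot U}{\sqrt U(1+U)}\le-\chi_j(\theta)\dot\theta .
\]
Integration gives $\pi>\int_0^{2\pi}\chi_j=6\sqrt3-2\pi>4$, which is false. So $T_j(s')\le s'-s$ for $j=1,2$.

\emph{2) The errors are small when $T$ is large.} We show that
\begin{equation}\label{obs}
0<h\le\min\{t_1,T(t_1)/3\},\ \ t_1\le W\quad\Longrightarrow\quad|\eta_i(t_1)|\le C_1h^{1-i}\quad(1\le i\le p).
\end{equation}
On $[t_1-h,t_1]$ we have $T\ge h$, and so $\ell h\le16m$. Since $T(t_1)>2h$, implication \eqref{Tup} gives $\int_{t_1-h}^{t_1}|u|\le2\pi(10m)^3$. For $\tau\in[t_1-h,t_1]$, variation of constants in \eqref{eta} yields
\[
\sum_{j=0}^m\eta_{j+1}(t_1)\frac{(\tau-t_1)^j}{j!}
=\eta_1(\tau)-\int_\tau^{t_1}\sum_{j=0}^m\binom mj\frac{(\ell(s)(\tau-s))^j}{j!}\,u(s)\,ds .
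\]
The right-hand side has modulus at most $5+2\pi(10m)^3(1+16m)^m$. After rescaling the interval to unit length, equivalence of norms on polynomials of degree at most $m$ gives \eqref{obs}.

\emph{3) A Lyapunov estimate.} On polynomials in $v$ of degree less than $m$, use the inner product of Proposition B and its norm $\|\cdot\|$. Define
\[
K=\sum_{k=0}^{m-1}P_k=\sum_{j=0}^{m-1}\binom m{j+1}\frac{(-v)^j}{j!},\qquad
Z=\sum_{j=0}^{m-1}\frac{\eta_{j+2}}{\ell^{\,j+1}}\frac{(-v)^j}{j!},\qquad V=Z-\eta_1K .
\]
Then $\langle K,P\rangle=P(0)$ and $\|K\|^2=K(0)=m$. With primes denoting derivatives in $v$, system \eqref{eta} reads
\[
\dot\eta_1=\ell Z(0)-u,\qquad \dot Z=-\ell Z'-uK-(\dot\ell/\ell)(vZ)'.
\]
The correction $u$ cancels in $\dot V$, and we obtain
\[
\dot V=-G(V+\eta_1K),\qquad G=\ell\mathcal A+(\dot\ell/\ell)\mathcal D,\qquad
\mathcal AP=P'+P(0)K,\qquad \mathcal DP=(vP)'.
\]
Integration by parts gives
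\[
\langle P,\mathcal AP\rangle=\tfrac12\bigl(\|P\|^2+P(0)^2\bigr),\qquad
\langle P,\mathcal DP\rangle=\tfrac12\int_0^\infty(1+v)P^2e^{-v}dv\ge\tfrac12\|P\|^2 .
\]
By Proposition B, $\mathcal AP_k=\sum_{j=k}^{m-1}P_j$ and $\mathcal DP_k=(k+1)P_k-kP_{k-1}$. Hence $\|\mathcal A\|\le m$ and $\|\mathcal D\|\le2m$. Furthermore, $-\dot\ell/\ell=\dot T/T\le\ell/(8m)$. With
\[
\kappa=\tfrac14\ell+\tfrac12(\dot\ell/\ell)_+,
\]
these inequalities give $\langle P,GP\rangle\ge\kappa\|P\|^2$ and $\|G\|\le5m\kappa$. Since $\|\eta_1K\|\le5\sqrt m$, we have $\frac d{dt}\|V\|\le-\kappa(\|V\|-25m^{3/2})$ almost everywhere. Also $|\eta_2|=\ell|Z(0)|\le\ell(\sqrt m\|V\|+5m)$. Therefore, for $0\le t_0\le t_1\le W$,
\begin{equation}\label{lyap}
|\eta_2(t_1)|\le30m^2\ell(t_1)+\sqrt m\,\|V(t_0)\|\,\ell(t_1)\exp\Bigl(-\int_{t_0}^{t_1}\kappa\Bigr).
\end{equation}
In addition, \eqref{obs} at time $t_0$ with $h=T(t_0)/3=16m/(3\ell(t_0))$ shows that
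\begin{equation}\label{V0}
T(t_0)\le t_0\quad\Longrightarrow\quad\|V(t_0)\|\le C_2 .
\end{equation}

\emph{4) $T$ grows at least linearly.} Since $T(0)>0$, the ratio $T(\tau)/\tau$ attains its minimum $\omega>0$ over $(0,W]$ at some time $t_*$. We bound $\omega$ from below, and may assume $\omega\le1/4$. Put
\[
T_*=T(t_*)=\omega t_*,\qquad \bar T=\sqrt\omega\,t_*\le t_*/2,\qquad J=[t_*-T_*,t_*]\subset[3t_*/4,t_*].
\]
By minimality, $T\ge T_*/2$ and $\ell\le32m/T_*$ on $J$. We claim that
\begin{equation}\label{e2}
|\eta_2(t_1)|\le\bigl(960m^3+C_3\omega^{1/4}\bigr)/T_*\qquad\text{for all }t_1\in J .
\end{equation}
If $T(t_1)\ge\bar T$, then \eqref{obs} with $h=\bar T/3$ gives $|\eta_2(t_1)|\le3C_1\sqrt\omega/T_*$, which suffices.

Otherwise, let $t_0$ be the least number in $[t_*/2,t_1]$ such that $T\le\bar T$ on $[t_0,t_1]$. By \eqref{V0}, $\|V(t_0)\|\le C_2$. The first term in \eqref{lyap} is at most $960m^3/T_*$. For the second term there are two cases.

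a) If $t_0>t_*/2$, then $T(t_0)=\bar T$. From $\kappa\ge\dot\ell/(2\ell)$ we get
\[
\ell(t_1)\exp\Bigl(-\int_{t_0}^{t_1}\kappa\Bigr)\le\sqrt{\ell(t_0)\ell(t_1)}\le16\sqrt2\,m\,\omega^{1/4}/T_* .
\]

b) If $t_0=t_*/2$, then $t_1-t_0\ge t_*/4$, and $\kappa\ge4m/\bar T$ on $[t_0,t_1]$. So
\[
\ell(t_1)\exp\Bigl(-\int_{t_0}^{t_1}\kappa\Bigr)\le32m\,e^{-1/\sqrt\omega}/T_*\le32m\sqrt\omega/T_* .
\]

This proves \eqref{e2}, with $C_3$ depending only on $m$. Suppose now that $C_3\omega^{1/4}\le1$. The interval $J$ has length $T_*$, so \eqref{push} and \eqref{e2} give
\[
\int_J|u|\le6+960m^3\le(10m)^3 .
\]
Thus $\theta$ increases by at most $1$ on $J$, and \eqref{Tlow} gives $T(t_*)>T_*$, a contradiction. Consequently $\omega\ge\omega_0:=\min\{1/4,C_3^{-4}\}$. In particular $T(W)\ge\omega_0W$, and \eqref{obs} with $t_1=W$ and $h=\omega_0W/3$ proves \eqref{win}.

\emph{5) Global existence.} Suppose that the maximal solution ends at $t_\infty<\infty$. Choose $s<t_\infty$ so close to $t_\infty$ that the $m$-fold integral $g$ of $y$ from $s$ satisfies $|g|\le2$ on $[s,t_\infty]$. By \eqref{win} on the windows $[s,t]$, the states $x_2,\dots,x_p$ stay bounded as $t\to t_\infty$. Hence $x_1+\int_0^tu$ is H\"older on $[0,t_\infty)$, with some exponent $\alpha\in(0,1]$ and constant $M$.

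Suppose that $|x_1|$ passes from $3-2\rho$ to $3-\rho$ in time $h$ without falling below $3-2\rho$, where $0<\rho<1/2$. Then $\rho+h\varphi(3-2\rho)\le Mh^\alpha$. This implies $h\ge(\rho/M)^{1/\alpha}$ and $\varphi(3-2\rho)\le M(M/\rho)^{(1-\alpha)/\alpha}$, which is false for small $\rho$. So $|x_1|$ stays away from $3$, and $u$, $\dot\theta$ and $\theta$ are bounded. Finally, $T_j\le T_j(0)+t_\infty$, and $\dot T_j>0$ whenever $T_j$ is below a fixed positive level. The solution thus remains in a compact subset of the state space, contradicting maximality. $\blacksquare$

\bigskip

\emph{Remark 1: The bound in \cite{WS}.} For $n=p=2$, the observer of \cite{WS} is
\[
\dot x_1=x_2,\qquad \varepsilon^3\dot x_2=-k_1\lfloor\varepsilon x_1\rceil^{\alpha_1}-k_2\lfloor x_2-a\rceil^{\alpha_2},
\]
with positive gains and exponents. Let $a$ be smooth, supported in $(0,1)$, and of integral $1$. This signal satisfies the hypotheses of \cite[Theorem 1]{WS}. For $t\ge1$,
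\[
\frac d{dt}\Bigl(\frac{\varepsilon^3x_2^2}2+\frac{k_1\varepsilon^{\alpha_1}|x_1|^{1+\alpha_1}}{1+\alpha_1}\Bigr)=-k_2|x_2|^{1+\alpha_2}.
\]
So the state is bounded. Barbalat's lemma gives first $x_2\to0$ and then $\dot x_2\to0$, whence $x_1\to0$. But $a_1=1$ for $t\ge1$. The error tends to $1$ for every $\varepsilon$, and no bound that vanishes with $\varepsilon$ holds uniformly in time. A change of the observer is therefore necessary.

\emph{Remark 2: The role of $H$.} Suppose that a causal estimator returns $a_1$ exactly for all noise-free signals that start from rest and have $a_1$ and $a_1^{(n)}$ bounded. Take $a_1=0$ and $d=g^{(m)}$, where $g$ is a smooth bump of any height, wide enough that $|d|\le\delta$. The error is $g$, so the worst-case error is infinite for every $\delta>0$. A linear estimator that is exact under Assumption 1 is exact on all these signals, by scaling. Thus no linear estimator, even a time-varying one, satisfies \eqref{bI} for all $\delta$, and no single estimator does so for all $H$, $L$ and $\delta$.

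\bigskip

In the noise-free setting of \cite[Theorem 1]{WS}, the three parameters can be tied to a single one, and the signal bounds need not be known.

\emph{Corollary 1:} Let $2\le p\le n$ and $d=0$, and let $a_1$ and $a_1^{(n)}$ be bounded. Fix any $\gamma>0$. For $\mu\in(0,1)$, take $H=1/\mu$, $L=\mu^{-r}$ and $\varepsilon=\mu^{\gamma+r}$. Initialize $x$ as in Theorem 1(iii), and let $z(0)=0$. Then, for all sufficiently small $\mu$,
\[
e_i(t)=0\quad(i<p,\ t\ge0),\qquad |e_i(t)|\le C\mu^\gamma\quad(i\ge p,\ t>\mu\Gamma'),
\]
where $\Gamma'=2\Gamma\max_{i\ge p}|a_i(0)|^{1/(n+1-i)}$.

\emph{Proof:} Assumption 1 holds for small $\mu$. For $i\ge p$ we have $1\le n+1-i\le r$. Hence $L\varepsilon^{n+1-i}\le\mu^\gamma$ and $t_s(0)\le\mu\Gamma'$. Apply Theorem 1(iii) with $\delta=0$. $\blacksquare$

\bigskip

\textbf{4. Robustness analysis and optimality of the integral-derivative observer}

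Sensor noise is often unbounded and has a nonzero mean. Theorem 1 applies to each path separately, so only tail bounds for $\Omega$ are needed.

\emph{Assumption 3:} The noise is random and satisfies Assumption 2 almost surely. There are constants $b\in\mathbb R$, $\sigma>0$ and $\beta\in(0,1]$ such that
\begin{equation}\label{tail}
\mathbb P\bigl(\Omega_{t,b}(\tau)>v\sigma\tau^\beta\bigr)\le2e^{-v^2/2}\qquad\text{for all }t,\tau,v>0 .
\end{equation}

\emph{Remark 3:} Since $2e^{-1/2}>1$, inequality \eqref{tail} holds whenever $\Omega_{t,b}(\tau)\le\sigma\tau^\beta$ surely. In particular it holds with $\beta=1$ if $|d-b|\le\sigma$. By the reflection principle, it holds with $\beta=1/2$ for biased white noise $d=b+\sigma\dot B$, where $B$ is standard Brownian motion. More generally, suppose that $\int_0^t(d-b)$ is a continuous centred Gaussian process whose increments over time $\tau$ have variance at most $\sigma_0^2\tau^{2\beta}$. Then Dudley's entropy bound and the Borell--TIS inequality \cite{AT} give \eqref{tail}, with $\sigma/\sigma_0$ depending only on $\beta$.

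Define
\[
W_\sigma=(H/\sigma)^{\frac1{m-1+\beta}},\qquad w_\sigma=(\sigma/L)^{\frac1{r+1-\beta}},
\]
\[
\Phi_i(t,\varepsilon)=\mathbf 1_{i\le p}\,H\min\{t,W_\sigma\}^{1-i}+\mathbf 1_{i\ge p}\,L(\varepsilon+w_\sigma)^{n+1-i}.
\]

\emph{Theorem 2:} Let Assumptions 1 and 3 hold, and start observer \eqref{ox}--\eqref{out} from any deterministic point of its state space. For every $q\ge1$ there is $C_q$, depending only on $n,p,\beta,q$, such that
\begin{equation}\label{mom}
\bigl(\mathbb E|e_i(t)|^q\bigr)^{1/q}\le C_q\Phi_i(t,\varepsilon).
\end{equation}
This holds for all $t>0$ if $i<p$, and for all positive $t\ge t_s(b)$ if $i\ge p$.

\emph{Proof:} Write $\Omega=\Omega_{t,b}$ and $W_k=2^{-k}\min\{t,W_\sigma\}$. Let $k_1$ be the least $k\ge0$ with $W_k^{m-1}\Omega(W_k)\le H$. Since $H=\sigma W_\sigma^{m-1+\beta}$, we have $HW_k^{1-m}\ge2^{k\beta}\sigma W_k^\beta$. So \eqref{tail} gives
\[
\mathbb P(k_1>k)\le2\exp(-4^{k\beta}/2).
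\]
Next put $w_k=2^k(\varepsilon+w_\sigma)$. Let $k_2$ be the least $k\ge0$ such that $\Omega(\tau)\le cL\tau^{r+1}$ for all $\tau\ge w_k$. If $k_2>k$, then, because $\Omega$ is nondecreasing, some $j\ge k$ satisfies
\[
\Omega(w_{j+1})>cLw_j^{r+1}\ge c\,2^{j-1}\sigma w_{j+1}^\beta .
\]
Here we used $Lw_\sigma^{r+1-\beta}=\sigma$, $r+1-\beta\ge1$ and $\beta\le1$. Therefore
\[
\mathbb P(k_2>k)\le2\sum_{j\ge k}\exp(-c^24^j/8).
\]
So $k_1$ and $k_2$ are finite almost surely. Each moment of $2^{k_1}$ and $2^{k_2}$ is bounded in terms of its order and of $n,p,\beta$. Apply Theorem 1(i) with $W=W_{k_1}$ and Theorem 1(ii) with $w=w_{k_2}$ on each path, and take $L^q$ norms. This gives \eqref{mom}. $\blacksquare$

\bigskip

The observer uses none of $\delta$, $b$, $\sigma$ and $\beta$. The next theorem shows that knowing $\delta$, or $\sigma$ and $\beta$, gains at most a constant factor. Its proof is the standard two-point argument \cite[Chapter 2]{Tsy}. Put $\tau_0=(H/L)^{1/n}$.

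\emph{Theorem 3:} Let $0<\beta\le1$, $0<\sigma\le H\tau_0^{1-m-\beta}$, $t\ge\tau_0$ and $1\le i\le n$. Consider any estimate of $a_i(t)$ that is a measurable function of the measurement on $[0,t]$. It may depend on $H,L,\sigma,\beta$. Let the signal range over those satisfying Assumption 1 with $a_j(0)=0$ for $j<p$. There is $c_1>0$, depending only on $n$ and $p$, such that the following hold.

(i) Let $\beta=1$ and $\sigma=\delta$, and let the noise range over $|d|\le\delta$. The worst-case error is at least $c_1$ times the right-hand side of \eqref{bI} or \eqref{bD}, taken with $C=1$ and $\varepsilon=0$.

(ii) Let the noise range over those satisfying Assumption 3 with $|b|\le H\tau_0^{-m}$. The worst-case mean absolute error is at least $c_1\Phi_i(t,0)$. For $\beta=1/2$, this remains true when the noise is restricted to $b+\sigma\dot B$.

\emph{Proof:} Since $H=L\tau_0^{m+r}$, the condition on $\sigma$ gives $w_\sigma\le\tau_0\le W_\sigma$. Suppose that the signals $a_1=g$ and $a_1=-g$, with admissible noises, produce measurements whose laws on $[0,t]$ are at total variation distance at most $1/2$. The two laws then have common mass at least $1/2$. By the triangle inequality, the two mean absolute errors add up to at least $|g^{(i-1)}(t)|$. So one of them is at least $|g^{(i-1)}(t)|/2$. We use two families of such functions.

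\emph{1)} Fix a smooth $\psi$ supported in $(-1,1)$, with $|\psi^{(j)}|\le1/2$ and $\psi^{(j)}(0)=c_2>0$ for $0\le j\le n$. A small multiple of $e^s$ times a cutoff will do. For $w_\sigma\le h\le\min\{t,W_\sigma\}$, let
\[
g(s)=\sigma h^{m-1+\beta}\psi\bigl((s-t)/h\bigr).
\]
Then $|g|\le H$ because $h\le W_\sigma$, and $|g^{(n)}|\le L$ because $h\ge w_\sigma$. Also $g$ vanishes near $0$. The increments of $g^{(m-1)}$ over time $\tau$ are at most $\sigma h^\beta\min\{1,\tau/h\}\le\sigma\tau^\beta$. So the noises $\mp g^{(m)}$ are admissible with $b=0$, and both signals give $y=0$.

If instead $\beta=1/2$ and $d=\sigma\dot B$, the Cameron--Martin formula shows that the Kullback--Leibler divergence of the two laws is $2\sigma^{-2}\int_0^t(g^{(m)})^2\le1/2$. Pinsker's inequality then bounds their distance by $1/2$.

In either case $g^{(i-1)}(t)=c_2\sigma h^{m+\beta-i}$. For $h=w_\sigma$ this equals $c_2Lw_\sigma^{n+1-i}$. If $t\ge W_\sigma$, we may also take $h=W_\sigma$, and then it equals $c_2HW_\sigma^{1-i}$.

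\emph{2)} Let $t<W_\sigma$ and $i\le p$. Fix a smooth compactly supported $\psi_1$ that equals $c_3s^m$ on $[0,1]$ and has $|\psi_1^{(j)}|\le1$ for $0\le j\le n$. For $h\ge t\ge\tau_0$, the function $g(s)=H\psi_1(s/h)$ is an admissible signal. On $[0,t]$, its $m$th derivative is a constant of modulus at most $Hh^{-m}$, so a constant term in the noise hides it completely. Moreover $g^{(i-1)}(t)\ge c_3Ht^{p-i}h^{-m}$. For (i), take $h=W_\sigma$, which gives $c_3\delta t^{p-i}$. For (ii), take $h=t$, which gives $c_3Ht^{1-i}$ with an admissible bias.

These bounds cover every term in the statement. For $i=p$ in (ii), the larger of the two terms is at least half their sum. $\blacksquare$

\bigskip

\emph{Remark 4: Range of optimality.} The Landau--Kolmogorov inequality on the half-line gives $|a_i|\le CH\tau_0^{1-i}$. So $z(0)=0$ and $|b|\le H\tau_0^{-m}$ imply $t_s(b)\le C\tau_0$, uniformly over the signals of Theorem 3. The upper and lower bounds therefore agree up to constants once $t\ge C\tau_0$ and $\varepsilon\le w_\sigma$. At the largest noise level allowed in Theorem 3, the lower bound is already of the order $H\tau_0^{1-i}$ of the signal itself. For $i=1$, Theorem 3 also shows that any positive noise level eventually forces a worst-case error of order $H$. Under Assumption 1 alone, the error in the highest integral can be kept bounded, but it cannot be made small.

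\bigskip

\textbf{5. Computational analysis}

Two cases are worked out from the formulas above. No numerical simulation is reported.

\emph{1) Displacement, velocity and jerk from an accelerometer}

For $n=4$ and $p=3$, system \eqref{ox} becomes
\[
\dot x_1=x_2-u,\qquad \dot x_2=x_3+y-2\ell u,\qquad \dot x_3=-\ell^2u,
\]
with $\ell=32/(T_1+T_2)$ and $\dot\theta=|u|/(8000H)$. For large $t$, for $\varepsilon\le w_\sigma$, and for the noise levels of Theorem 3, the worst-case errors have the following orders. Each is optimal, and the same parameters serve both rows.

\begin{center}
\begin{tabular}{lcccc}
\hline
Noise & Displacement & Velocity & Acceleration & Jerk\\
\hline
$|d|\le\delta$ & $H$ & $(H\delta)^{1/2}$ & $\delta$ & $(L\delta)^{1/2}$\\
$d=b+\sigma\dot B$ & $H$ & $H^{1/3}\sigma^{2/3}$ & $L^{1/5}\sigma^{4/5}$ & $L^{3/5}\sigma^{2/5}$\\
\hline
\end{tabular}
\end{center}

By comparison, direct integration of biased white noise gives a root mean square velocity error of $(b^2t^2+\sigma^2t)^{1/2}$.

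\emph{2) Integration of an oscillating signal}

The test signal $a(t)=\cos t$ of \cite{WS} has bounded antiderivatives of every order. For any $p\ge3$, let $a_1$ be the sinusoid with $a_1^{(p-1)}=\cos t$, and take $H=L=1$. Then $a_{p-1}=\sin t$. For $y=\cos t+b+\sigma\dot B$, Theorem 2 gives
\[
\bigl(\mathbb E|x_{p-1}(t)-\sin t|^2\bigr)^{1/2}\le C\bigl(t^{2-p}+\sigma^{(2p-4)/(2p-3)}\bigr),\qquad t>0,
\]
for every initial state and every bias $b$. The noise exponent is $2/3$ for $p=3$ and $4/5$ for $p=4$, and it tends to $1$ as $p$ grows. So the orders $p\ge4$, which are excluded in \cite{WS,WC}, are useful even when only one integral is wanted.

\bigskip

\textbf{6. Conclusions}

In this paper, a continuous integral-derivative observer has been obtained for all $2\le p\le n$, given bounds on $a_1$ and $a_1^{(n)}$. It integrates noise-free signals exactly from correct initial values, and it does not drift under bounded or biased white noise. In the range described in Remark 4, all its errors have the minimax order although the noise level is unknown. The constants produced by the proofs are large and have not been optimized. Their best values, and the least number of additional states, are not determined here.

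\end{document}
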